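# The Stopping Time of Fast Continuous Dynamics Inside the Graph of Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maingé and Weng-Law introduced inertial dynamics whose trajectories lie in the graph of the subdifferential of a convex function $f$. They observed on an example that a trajectory can reach the minimizer in finite time. We determine how long this takes, when $f-\min f$ dominates the distance to the solution set and the initial data have size $R\to\infty$. For the Nesterov-type damping $\alpha_*/t$, with $\alpha_*\ge3$ and no time rescaling, the worst-case time after which the trajectory stays in the solution set has exact order $R^{(\alpha_*+3)/(2\alpha_*+3)}$ if the minimizer is unique. Without uniqueness, the exponent is multiplied by $1+1/(2\alpha_*)$. For $\alpha_*=3$ the two exponents are $2/3$ and $7/9$. We also obtain the exact orders under a rescaling $t^\delta$ with $\delta\le\alpha_*-3$, and for dampings of order $t^{-\gamma}$ with $0<\gamma<1$. Nesterov's damping is not the best one for this criterion. Without rescaling, no damping in the monotone class under consideration does better than $\sqrt{R\log R}$, and a damping of order $(\log t)/t$ attains this order. The upper bounds are dimension-free, and the lower bounds hold in dimension one or two.

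**Keywords** Nonsmooth minimization · Damped inertial dynamics · Geometric damping · Weak sharp minima · Finite-time convergence

**Mathematics Subject Classification** 37N40 · 65K10 · 90C25

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, with $S:=\operatorname{argmin}f\ne\emptyset$. For the problem

$$\min_{x\in\mathcal H}f(x),\tag{1.1}$$

Maingé and Weng-Law [11] proposed inertial dynamics $(x(\cdot),\xi(\cdot))$ evolving in the graph of $\partial f$, and established fast asymptotic rates. Their last experiment [11, Sect. 5.1.3], on $f=\|\cdot\|_1$, displays something that such rates do not describe: a coordinate of $x(\cdot)$ reaches its optimal value in finite time and stays there. We ask when the trajectory stops, and which damping makes it stop soonest.

**Notations** We set $\bar f=f-\min f$ and $J_s=(I+s\partial f)^{-1}$, and $P_S$ is the projection onto $S$. The positive constants $c,C$ may change from line to line. They depend on the parameters of the system but not on $\mathcal H$, $f$ or the initial data, except through a constant $M$ when one is specified. We write $g\asymp h$ for $ch\le g\le Ch$.

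### 1.1 The Dynamical System

The model of [11] reads

$$\xi\in\partial f(x),\qquad \tfrac{d}{dt}(x+\sigma\xi)+\theta\,(y-x)+\omega\sigma\xi=0,\qquad \dot y+\kappa(y-x)=0,\tag{1.2}$$

where, with $\tau:=\nu+e_*$,

$$\theta=\frac{\kappa\nu-\dot\nu}{\tau},\qquad \sigma(t)=\sigma_0\exp\Big(\delta\int_0^t\frac{ds}{\tau(s)}\Big),\qquad \omega=\Big(\kappa-\frac{\dot\nu}{\nu}\Big)\vartheta-\frac\delta\tau .\tag{1.3}$$

Eliminating $y$ gives a second-order equation with a geometric damping, a time scale $\sigma$, and a viscous damping $\alpha=\kappa-\theta-\dot\theta/\theta$.

**Main assumptions** We always assume the following.

**(CP)** We have $\delta\ge0$, and $\kappa,e_*,\sigma_0,\vartheta$ are positive constants. The mapping $\nu$ is positive, nondecreasing and of class $C^2$, with $\dot\nu$ bounded. The quotient $\dot\nu/\nu$ is nonincreasing, is less than $\kappa$, and tends to $0$.

These are the conditions [11, (1.15)], with $\nu\in C^2$ and with $\vartheta$ constant as in the experiments of [11]. For the upper bounds we add

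**(CR)** $\nu(t)\to\infty$, and $\nu\ddot\nu$ is bounded.

Both conditions hold for the following choices, the first two of which are studied in [11]:

- **(N)** $\nu=t+\nu_0$ with $\nu_0>1/\kappa$. Then $\alpha(t)\sim\alpha_*/t$, where $\alpha_*:=1+\kappa e_*$, and $\sigma(t)\asymp t^\delta$ for large $t$.
- **(P)** $\nu=\nu_0^{1-\gamma}(t+\nu_0)^\gamma$ with $0<\gamma<1$ and $\nu_0>\gamma/\kappa$. Then $\alpha(t)\asymp t^{-\gamma}$ for large $t$.
- **(L)** $\nu=(t+\nu_0)/\log(t+\nu_0)$ with $\nu_0>\max\{8,1/\kappa\}$. Then $\alpha(t)\asymp(\log t)/t$ for large $t$.

### 1.2 The Stopping Time

The *stopping time* of a trajectory and the *size* of its state are

$$T:=\inf\{t\ge0:\ x(s)\in S\text{ for all }s\ge t\},\qquad N:=\operatorname{dist}(x+\sigma\xi,S)+\|x+\sigma\xi-y\|.$$

If $S$ is not a singleton, $x(\cdot)$ may go on moving inside $S$ after time $T$. We consider objectives with weak sharp minima [9]:

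**(CS)** $\bar f(z)\ge\operatorname{dist}(z,S)$ for all $z\in\mathcal H$.

The condition $\bar f\ge\rho\operatorname{dist}(\cdot,S)$ with $\rho>0$ reduces to (CS) on replacing $f$ by $\rho^{-2}f(\rho\,\cdot)$, which divides $N$ by $\rho$. It holds for every polyhedral objective on $\mathbb R^d$ that has a minimizer. It is also necessary for a uniform bound on $T$ (Corollary 4.1).

Let $\mathcal T_{\rm set}(R)$ be the supremum of $T$ over all spaces $\mathcal H$, all $f$ satisfying (CS), and all initial data with $N(0)\le R$. Let $\mathcal T_{\rm pt}(R)$ be the same supremum restricted to objectives with a unique minimizer.

### 1.3 Connection with the State-of-the-Art

#### 1.3.1 Finite Termination

Under (CS), the subgradient flow reaches $S$ in a time of order $R$ at worst. The proximal point algorithm also terminates finitely (Rockafellar [12], Ferris [10]). Inertial systems have been made to stop by adding a dry friction (Adly–Attouch [2], Adly [1]) or a nonlinear feedback (Shi [15]). System (1.2) contains neither device.

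Under (CS), finiteness of $T$ along each trajectory follows from the convergence $\xi(t)\to0$ proved in [11]. However, a bound $\|\xi(t)\|\le CR\,t^{-1-\delta}$, of the type obtained there in case (N), only gives $T\le CR^{1/(1+\delta)}$. For $\delta=0$ this is no better than the subgradient flow.

#### 1.3.2 Decay Rates Under Growth Conditions

For the equation $\ddot x+\frac{\alpha_*}{t}\dot x+\partial f(x)\ni0$, the rate $t^{-2\alpha_*/3}$ appears in Su–Boyd–Candès [16], Attouch–Chbani–Riahi [5], Apidopoulos–Aujol–Dossal [3] and Aujol–Dossal–Rondepierre [8]. The example $f=|\cdot|$ is used in [3] to prove its optimality for $\alpha_*\le3$. Without geometric damping such trajectories need not stop, and they can even have infinite length (Ryu [14]).

Hessian-driven damping adds weighted integral estimates on the gradients (Attouch–Peypouquet–Redont [6], Aujol et al. [7]). Our functional (3.5) is adapted from the energies in [5, 7, 8], and Proposition 3.1 is a variant of the Lyapunov analysis of [11]. To our knowledge, none of these works determines the order of a stopping time.

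### 1.4 Overview of the Main Results

Set

$$\chi=\frac1{2+\delta}\Big(1+\frac{3}{2\alpha_*+4\delta+3}\Big),\qquad \chi'=\chi\Big(1+\frac1{2\alpha_*+2\delta}\Big).\tag{1.4}$$

Theorems 4.3 and 4.4 give the following exact orders as $R\to\infty$.

| Parameters | $\mathcal T_{\rm pt}(R)$ | $\mathcal T_{\rm set}(R)$ |
|---|---|---|
| (N), $\alpha_*\ge3+\delta$ | $R^{\chi}$ | $R^{\chi'}$ |
| (P), $\delta=0$ | $R^{1/(1+\gamma)}$ | $R^{1/(1+\gamma)}$ |
| (P), $0<\delta<\kappa e_*$ | $(\log R)^{1/(1-\gamma)}$ | $(\log R)^{1/(1-\gamma)}$ |
| (L), $\delta=0$ | $\sqrt{R\log R}$ | $\sqrt{R\log R}$ |

Theorem 4.2 shows that, when $\delta=0$, no $\nu$ satisfying (CP) improves the order in the last line.

**Remark 1.1** Let $\delta=0$. The exponent $1/(1+\gamma)$ tends to $1/2$ as $\gamma\uparrow1$, but at $\gamma=1$ it jumps to $\chi=(\alpha_*+3)/(2\alpha_*+3)$. Every $\gamma\in(\alpha_*/(\alpha_*+3),1)$ therefore stops sooner than (N) for large $R$. This reverses the ranking suggested by the asymptotic rates of [11].

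**Remark 1.2** The exponents (1.4) reflect three phases, described here for $\delta=0$. The trajectory first falls towards $S$ during a time $\sqrt R$. It then oscillates, and its energy decays like $t^{-2\alpha_*/3}$, until the geometric damping takes over at time $R^\chi$. If $S$ is large, the remaining energy can be converted into a motion inside $S$, which carries the trajectory out of $S$ again as late as $R^{\chi'}$.

### 1.5 Organization of the Paper

Section 2 reformulates the model. Section 3 contains the Lyapunov estimates, including a two-sided estimate of the energy in case (N). The main results are stated and proved in Section 4, and Section 5 lists what remains open. One construction is postponed to the Appendix.

## 2 Reformulation and First Properties

### 2.1 A Lipschitz System

Put $\zeta=\sigma\xi$, $v=x+\zeta$ and $w=v-y$. Then $x=J_\sigma v$ and, as in [11, Appendix A.2], system (1.2) becomes an ordinary differential equation:

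$$\dot v=\theta w-m\zeta,\qquad \dot w=-aw-k\zeta,\qquad \zeta=v-J_\sigma v,\tag{2.1}$$

where

$$a=\kappa-\theta=\frac{\dot\nu+\kappa e_*}{\tau},\qquad m=\theta+\omega,\qquad k=\omega-a.$$

The coefficients are bounded and $I-J_\sigma$ is nonexpansive. Hence (2.1) has a unique $C^1$ solution on $[0,\infty)$ through any state prescribed at any time. The states $(q,0)$ with $q\in S$ are equilibria, and $N=\operatorname{dist}(v,S)+\|w\|$. Gronwall's lemma therefore gives

$$N(t)\le Ce^{C|t-s|}N(s)\qquad(s,t\ge0).\tag{2.2}$$

Suppose that $\nu\to\infty$. Then $\theta\to\kappa$, $k\to\kappa\vartheta$ and $m\to\kappa(1+\vartheta)$. We fix $t_0$ such that $k$ and $m$ are bounded away from zero on $[t_0,\infty)$, and we allow ourselves to increase $t_0$ finitely many times. Under (CR), differentiating (1.3) shows that

$$|\theta-\kappa|+|\omega-\kappa\vartheta|=O(\tau^{-1}),\qquad |\dot\theta|+|\dot\omega|=O(\tau^{-2}).\tag{2.3}$$

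### 2.2 The Energy

For $\nu\to\infty$ and $t\ge t_0$, set $\mu=\theta/k$ and

$$\Phi=\sigma\bar f(x)+\tfrac12\|\zeta\|^2,\qquad K=\tfrac\mu2\|w\|^2,\qquad E=\Phi+K.$$

**Lemma 2.1** *We have $\Phi\le\frac12\operatorname{dist}^2(v,S)$, and $\langle\zeta,v-q\rangle\ge\Phi$ for all $q\in S$. Moreover,*

$$\dot\Phi=\theta\langle\zeta,w\rangle-m\|\zeta\|^2+\frac\delta\tau\sigma\bar f(x),\tag{2.4}$$

$$\dot E=-m\|\zeta\|^2-\Big(2a-\frac{\dot\mu}{\mu}\Big)K+\frac\delta\tau\sigma\bar f(x).\tag{2.5}$$

*Proof* The quantity $\Phi$ is the value at $(\sigma,v)$ of the function $(s,z)\mapsto\min_u\{s\bar f(u)+\frac12\|u-z\|^2\}$, which gives the first bound. This function is of class $C^1$, with partial derivatives $\bar f(J_sz)$ and $z-J_sz$ (see, e.g., [4]). This gives (2.4). Adding $\dot K=(\dot\mu/\mu-2a)K-\theta\langle\zeta,w\rangle$ gives (2.5). Finally, $\langle\zeta,v-q\rangle=\langle\zeta,x-q\rangle+\|\zeta\|^2\ge\Phi$ by convexity. □

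### 2.3 Sharp Objectives and Lipschitz Objectives

**Lemma 2.2** *Assume (CS) and $\nu\to\infty$, and consider times $\ge t_0$.*

*(i) We have $\operatorname{dist}(x,S)\le E/\sigma$, and $\|\zeta\|\ge\sigma$ whenever $x\notin S$.*

*(ii) Under (CR), if $2E(s)<\sigma(s)^2$ for some $s$, then $T\le s$.*

*(iii) If $S=\{q\}$ and $x(s)=x(s')=q$ with $1\le s'-s\le3$, then*

$$\sqrt{E(s)}\le C\Big(\|\zeta(s)\|+\|\zeta(s')\|+\int_s^{s'}\|\zeta\|\Big).$$

*Proof* (i) This follows from $\sigma\operatorname{dist}(x,S)\le\sigma\bar f(x)\le\|\zeta\|\operatorname{dist}(x,S)$.

(ii) By (2.3), $\dot\mu/\mu\le2a$ for $t_0$ large. Then (2.5) gives $\dot E\le(\dot\sigma/\sigma)E$, so $E/\sigma^2$ is nonincreasing. Hence $\|\zeta\|^2\le2E<\sigma^2$ on $[s,\infty)$, and (i) applies.

(iii) Put $I=\int_s^{s'}\|\zeta\|$. On $[s,s']$, (2.1) gives $w(t)=e^{-\int_s^ta}w(s)+O(I)$. Therefore

$$\zeta(s')-\zeta(s)=v(s')-v(s)=\Big(\int_s^{s'}\theta(t)e^{-\int_s^ta}\,dt\Big)w(s)+O(I).$$

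The scalar factor is at least $c$, which bounds $\|w(s)\|$. It remains to note that $\Phi(s)=\frac12\|\zeta(s)\|^2$. □

**Lemma 2.3** *Let $f$ be $M$-Lipschitz and let $\|w(s)\|\le M$ at some time $s$. Then, for $t\ge s$,*

$$\|\zeta(t)\|\le M\sigma(t),\qquad \|w(t)\|\le C\tau(t)\sigma(t),\qquad \|v(t)-v(s)\|\le C\int_s^t\tau\sigma .$$

*Proof* The first bound is clear. It gives $\frac d{dt}\|w\|\le-\kappa e_*\|w\|/\tau+C\sigma$ almost everywhere. Since $\tau\sigma$ is nondecreasing, the second bound follows by comparison. The third follows from (2.1). □

## 3 Preparatory Results for a Lyapunov Analysis

### 3.1 A Lyapunov Functional

Set $\lambda=\nu/e_*$, $g=m+\lambda k$, $A=g\lambda/\theta$, and

$$Z=v+\lambda w,\qquad L_0=\tfrac12\operatorname{dist}^2(Z,S)+A\Phi .$$

**Proposition 3.1** *Under (CR), we have $A\asymp\tau^2$ on $[t_0,\infty)$, and*

$$\dot L_0\le-\Big(\frac{\vartheta\tau}{e_*^2}(\kappa e_*-\delta-2\dot\nu)-C\Big)\Phi,\tag{3.1}$$

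$$\frac d{dt}(\tau^2E)\le-\kappa e_*\tau K+C\tau\Phi.\tag{3.2}$$

*Proof* By (1.3), $\theta+\dot\lambda-a\lambda=0$. Hence $\dot Z=-g\zeta$, and Lemma 2.1 yields

$$\frac d{dt}\,\tfrac12\operatorname{dist}^2(Z,S)=-g\langle\zeta,Z-P_SZ\rangle\le-g\Phi-g\lambda\langle\zeta,w\rangle .$$

By (2.4), $\frac d{dt}(A\Phi)\le(\dot A+\delta A/\tau)\Phi+g\lambda\langle\zeta,w\rangle$. The cross terms cancel in the sum. From (2.3) we get

$$g=\frac{\kappa\vartheta}{e_*}\tau+O(1),\qquad A=\frac{\vartheta}{e_*^2}\tau^2+O(\tau),\qquad \dot A=\frac{2\vartheta}{e_*^2}\tau\dot\nu+O(1),$$

which proves (3.1). Next, (2.5) gives

$$\frac d{dt}(\tau^2E)\le-(2\kappa e_*\tau-C)K+(\delta+2\dot\nu)\tau\Phi,$$

and (3.2) follows for $t_0$ large. □

### 3.2 The Energy Under Nesterov-Type Damping

In this subsection we consider case (N) with $\alpha_*\ge3+\delta$. We translate time so that $\tau(t)=t$. Then $a=\alpha_*/t$, and $\sigma$ is a constant multiple of $t^\delta$. For large $R$, put

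$$r=\tfrac23(\alpha_*-\delta),\qquad n=r+1+2\delta,\qquad \ell=\tfrac13(2\alpha_*+\delta),$$

$$T_0=R^{1/(2+\delta)},\qquad T_1=T_0^{1+1/n}=R^\chi,\qquad \eta(t)=(T_0/t)^{2+\delta}+1/t .$$

We shall use the identities

$$2\alpha_*-2\ell=\ell-\delta=r,\qquad T_0^{\,r+2+2\delta}=T_1^n,\tag{3.3}$$

and the bound $\int_{T_0}^\infty\eta(t)\,dt/t\le C$. Multiplying $R$ by a constant changes $T_0$, $T_1$ and $\eta$ only by bounded factors.

**Proposition 3.2** *Assume (CS) and $N(t_0)\le R$. Then $\sqrt E\le Ct\sigma\eta$ on $[t_0,\infty)$. Moreover, there is a constant $\Lambda$ such that, for large $R$ and $t\ge\Lambda T_0$,*

$$t^rE(t)+\int_{\Lambda T_0}^ts^r\|\zeta(s)\|^2\,ds\le CT_1^n.\tag{3.4}$$

*Proof* Since $\kappa e_*\ge2+\delta$, (3.1) gives $\dot L_0\le C\Phi\le CL_0/t^2$. Thus $t^2\Phi\le CL_0\le CR^2$. Then (3.2) yields

$$\frac d{dt}(t^2E)\le-\frac{\kappa e_*}{t}\,(t^2E)+\frac{CR^2}{t}.$$

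Hence $E\le CR^2/t^2$, and the first claim follows.

Now introduce

$$V=\langle w,v-P_Sv\rangle,\qquad F=E+\frac{\ell}{tk}V.\tag{3.5}$$

By Lemma 2.2(i) and the first claim,

$$|V|\le C\sqrt E\,\big(E/\sigma+\sqrt E\big)\le Ct\eta E.\tag{3.6}$$

So $E/2\le F\le2E$ for $t\ge\Lambda T_0$, provided that $\Lambda$ and $R$ are large.

The mapping $I-P_S$ is nonexpansive, and $\theta\|w\|^2=2kK$. Hence, almost everywhere,

$$\dot V\le-aV-k\langle\zeta,v-P_Sv\rangle+\|w\|\|\dot v\|\le-aV+k(2K-\Phi)+m\|w\|\|\zeta\| .$$

Combining this with (2.5), (2.3) and (3.3), we obtain

$$\dot F\le-m\|\zeta\|^2-\frac rtE+C\frac{\|w\|\|\zeta\|}{t}+C\frac{E+|V|}{t^2}.$$

By Young's inequality and (3.6), it follows that

$$\dot F\le-\frac m2\|\zeta\|^2-\frac{r-C\eta}{t}F\qquad(t\ge\Lambda T_0).$$

The integrating factor of this inequality is comparable to $t^r$. At $t=\Lambda T_0$ we have $t^rF\le CT_0^{r-2}R^2=CT_1^n$. Integration gives (3.4). □

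For positively homogeneous objectives, this decay law is exact up to a time of order $T_1$.

**Proposition 3.3** *Let $M$ be independent of $R$, and let $f\ge0$ be sublinear and $M$-Lipschitz. Suppose that $\|w(t_0)\|\le M$, that $f(v(t_0))\ge R/2$, and that*

$$|\langle w,v\rangle|\le M(t\eta E+t^2\sigma^2)\quad\text{on }[t_0,T_1].\tag{3.7}$$

*Then there are constants $\Lambda,\epsilon_0>0$ such that, for large $R$,*

$$E(t)\ge c\,T_1^nt^{-r}\qquad(\Lambda T_0\le t\le\epsilon_0T_1).\tag{3.8}$$

*Proof* Here we take $V=\langle w,v\rangle$, and define $F$ from $V$ as in (3.5). By (3.7), we can fix $\Lambda\ge1$ such that

$$|F-E|\le\tfrac12E+Ct\sigma^2\qquad(\Lambda T_0\le t\le T_1).\tag{3.9}$$

Lemma 2.3 gives $f(x(t))\ge R/2-Ct^{2+\delta}$. For a small constant $\epsilon$, we deduce that $E(\epsilon T_0)\ge cT_0^{2+2\delta}$. By (2.5), $\dot E\ge-CE/t-C\sigma^2$. Hence

$$E(\Lambda T_0)\ge cT_0^{2+2\delta}-CT_0^{1+2\delta}.$$

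Together with (3.9), this gives $F(\Lambda T_0)\ge cT_0^{2+2\delta}$ for large $R$.

By homogeneity, $\langle\xi,x\rangle=f(x)$, so that $\langle\zeta,v\rangle=\Phi+\frac12\|\zeta\|^2$. Since $\|\zeta\|\le M\sigma$, equations (2.1) and (2.5) give

$$\dot V=-aV+k(2K-\Phi)+O(\sigma^2+\sigma\sqrt E),\tag{3.10}$$

$$\dot E=-\frac{2\alpha_*}{t}K+\frac\delta t\Phi+O(\sigma^2+E/t^2).$$

Using (3.3), (3.7) and $\sigma\sqrt E/t\le\sigma^2+E/t^2$, we find

$$\dot F=-\frac rtF+O\Big(\sigma^2+\frac{\eta E}{t}\Big).$$

By (3.9), $E\le2F+Ct\sigma^2$. Consequently,

$$\dot F\ge-\frac{r+C\eta}{t}F-C\sigma^2 .$$

Let $H(t)=t^r\exp\big(C\int_{\Lambda T_0}^t\eta(s)\,ds/s\big)\asymp t^r$. Integration yields $H(t)F(t)\ge cT_1^n-Ct^n$. Since $t\sigma^2\asymp t^{n-r}$, this inequality and (3.9) imply (3.8) for $\epsilon_0$ small. □

## 4 Estimates of the Stopping Time

We say that a trajectory is a *norm trajectory of radius $R$* if $f$ is a norm with $\|\cdot\|\le f\le M\|\cdot\|$, and $y(0)=x(0)$ with $\|x(0)\|=R$. Such an objective satisfies (CS) with $S=\{0\}$, and $N(0)\le R+2M\sigma_0$. The simplest example is $f=|\cdot|$ on $\mathbb R$.

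### 4.1 The General Setting of Parameters

**Theorem 4.1** *Assume (CR), (CS) and $\kappa e_*>\delta+2\limsup_{t\to\infty}\dot\nu(t)$. There is a constant $C_0$ with the following property. If $N(0)\le R$, and if $t_0\le t_1\le t_2$ satisfy*

$$\int_{t_0}^{t_1}\tau\sigma\ge C_0R,\qquad \int_{t_1}^{t_2}\frac{dt}{\tau}\ge C_0\log\big(C_0\tau(t_1)\big),\tag{4.1}$$

*then $T\le t_2$.*

*Proof* By Proposition 3.1, for a small constant $\epsilon>0$ the functional $L=L_0+\epsilon\tau^2E$ satisfies

$$\dot L\le-c\tau E\quad\text{on }[t_0,\infty),\qquad L(t_0)\le CR^2.$$

We have $\|Z-x\|\le C\tau\sqrt E$. So Lemma 2.2(i) gives $L\le C(E^2/\sigma^2+\tau^2E)$, and therefore

$$\dot L\le-c\min\{\tau\sigma\sqrt L,\ L/\tau\}.$$

As long as $\sqrt L>\tau^2\sigma$, we get $\frac d{dt}\sqrt L\le-c\tau\sigma$. By the first condition in (4.1), this cannot last until $t_1$ if $C_0$ is large. Since $L$ is nonincreasing and $\tau^2\sigma$ is nondecreasing, we have $\sqrt L\le\tau^2\sigma$ on $[t_1,\infty)$. On that interval $\dot L\le-cL/\tau$. Hence

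$$2E(t_2)\le C\tau(t_1)^2\sigma(t_1)^2\exp\Big(-c\int_{t_1}^{t_2}\frac{dt}\tau\Big)<\sigma(t_2)^2$$

for $C_0$ large. We conclude by Lemma 2.2(ii). □

The next result applies to every damping allowed by (CP).

**Theorem 4.2** *For large $R$, every norm trajectory of radius $R$ satisfies $\int_0^T\tau\sigma\ge cR$. If $\delta=0$, it also satisfies*

$$T\ge c\sqrt{R\log R}.\tag{4.2}$$

*Proof* We may assume that $T<\infty$. Let $s\le T$ be the first time at which $\|x(s)\|=R/2$. By Lemma 2.3 and the bound $\dot\sigma\le C\tau\sigma$,

$$R/2\le\|x(s)-x(0)\|\le C+C\int_0^s\tau\sigma .$$

This proves the first claim.

Now let $\delta=0$. The last inequality gives

$$R\le CT\tau(s).\tag{4.3}$$

If $\nu$ is bounded, (4.2) follows at once. Otherwise $E$ is defined on $[t_0,\infty)$, and $s\ge t_0$ for large $R$. The mappings $\theta=(\kappa-\dot\nu/\nu)\nu/\tau$ and $\omega$ are bounded and nondecreasing, so $\int_{t_0}^\infty|\dot\mu|/\mu<\infty$. By (2.5),

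$$\dot E\ge-\big(C/\tau+|\dot\mu|/\mu\big)E-C .$$

Since $E(s)\ge\sigma_0R/2$ and $\tau$ is nondecreasing, we obtain

$$E(T)\ge cR\,e^{-CT/\tau(s)}-CT .$$

On the other hand, $E(T)\le C$ by Lemma 2.2(iii). In view of (4.3),

$$R\le C(1+T)\,e^{CT^2/R}.$$

Thus either $T\ge R^{3/4}$, or $CT^2/R\ge\frac14\log R-C$. Both alternatives imply (4.2). □

### 4.2 Specific Cases of Parameters

**Theorem 4.3** *(Case (N)). Let $\alpha_*\ge3+\delta$, and let $\chi,\chi'$ be given by (1.4). Then the following hold for large $R$.*

*(a) $\mathcal T_{\rm pt}(R)\asymp R^\chi$. Moreover, every norm trajectory of radius $R$ has $T\asymp R^\chi$.*

*(b) $\mathcal T_{\rm set}(R)\asymp R^{\chi'}$. The lower bound is attained by polyhedral objectives on $\mathbb R^2$, which depend on $R$.*

*(c) Under (CS) and $N(0)\le R$, the set $\{t:x(t)\notin S\}$ has measure at most $CR^\chi$.*

*Proof* We use the notation of Section 3.2. By (2.2), Proposition 3.2 applies.

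*Item (c).* We have $\|\zeta\|\ge\sigma$ whenever $x\notin S$. So (3.4) bounds the measure of $\{t\ge T_1:x(t)\notin S\}$ by $CT_1^{n-r-2\delta}=CT_1$.

*Upper bound in (a).* Let $B$ be a large constant. By (3.4), some interval $[s_0,s_0+3]\subset[BT_1,2BT_1]$ satisfies

$$\int_{s_0}^{s_0+3}\|\zeta\|^2\le CT_1^n(BT_1)^{-r-1}\le CB^{-n}\sigma(s_0)^2 .$$

Choose $s\in[s_0,s_0+1]$ and $s'\in[s_0+2,s_0+3]$ at which $\|\zeta\|^2\le CB^{-n}\sigma(s_0)^2$. For $B$ large, Lemma 2.2(i) shows that $x(s)$ and $x(s')$ both equal the minimizer. Lemma 2.2(iii) then gives

$$E(s)\le CB^{-n}\sigma(s)^2<\tfrac12\sigma(s)^2.$$

By Lemma 2.2(ii), $T\le2BT_1$.

*Lower bound in (a).* A norm trajectory satisfies the assumptions of Proposition 3.3. Indeed, the conditions at $t_0$ follow from Lemma 2.3, and (3.7) follows from (3.6) because $P_S=0$. Hence

$$E(\epsilon_0T_1)\ge cT_1\,\sigma(\epsilon_0T_1)^2 .$$

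If $x$ vanished on $[\epsilon_0T_1,\infty)$, Lemma 2.2(iii) would give $E(\epsilon_0T_1)\le C\sigma(\epsilon_0T_1)^2$. This is impossible for large $R$.

*Upper bound in (b).* We claim that, for a large constant $B$,

$$(2\alpha_*+\delta)\,\Phi/t\le m\|\zeta\|^2\qquad(t\ge BT_1).$$

If $x\in S$, this is clear, because $\Phi=\frac12\|\zeta\|^2$. If $x\notin S$, then (3.4) gives

$$\Phi/t\le CT_1^nt^{-r-1}\le CB^{-n}\sigma^2\le CB^{-n}\|\zeta\|^2 .$$

This proves the claim. Writing $K=E-\Phi$ in (2.5), we deduce that $\dot E\le(-2\alpha_*/t+C/t^2)E$ for $t\ge BT_1$. Moreover, $E(BT_1)\le CT_1^{1+2\delta}$ by (3.4). Setting $T_2=T_1^{1+1/(2\alpha_*+2\delta)}=R^{\chi'}$, we get

$$E(t)/\sigma(t)^2\le C\,(T_2/t)^{2\alpha_*+2\delta}\qquad(t\ge BT_1).$$

Lemma 2.2(ii) yields $T\le CT_2$.

*Lower bound in (b).* See Appendix A. □

**Theorem 4.4** *(Cases (P) and (L)). For large $R$, both $\mathcal T_{\rm pt}(R)$ and $\mathcal T_{\rm set}(R)$ have exact order:*

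*(a) $R^{1/(1+\gamma)}$ in case (P) with $\delta=0$;*

*(b) $(\log R)^{1/(1-\gamma)}$ in case (P) with $0<\delta<\kappa e_*$;*

*(c) $\sqrt{R\log R}$ in case (L) with $\delta=0$.*

*Proof* In each case $\dot\nu\to0$, so Theorem 4.1 applies. For large $t$, we have respectively

$$\int_0^t\tau\sigma\asymp t^{1+\gamma},\qquad \log\int_0^t\tau\sigma\asymp t^{1-\gamma},\qquad \int_0^t\tau\sigma\asymp\frac{t^2}{\log t}.$$

The lower bounds therefore follow from Theorem 4.2. Likewise, the first condition in (4.1) holds with $t_1$ of the stated order.

In case (P), $\int_{t_1}^{2t_1}dt/\tau\ge ct_1^{1-\gamma}$, so the second condition holds with $t_2=2t_1$. In case (L), $\int_{t_1}^{Bt_1}dt/\tau\ge c\log B\,\log t_1$, so it holds with $t_2=Bt_1$ for a large constant $B$. □

The last result shows that sharpness is the right assumption for the question.

**Corollary 4.1** *Take the parameters as in Theorem 4.3 or 4.4, and fix $f$ and $R>0$. Then $T$ is bounded over the data with $N(0)\le R$ if and only if $\bar f\ge\rho\operatorname{dist}(\cdot,S)$ for some $\rho>0$.*

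*Proof* Sufficiency follows from the two theorems and the scaling in Section 1.2.

Conversely, suppose that $T\le T_*$ for all such data. By (2.2), there is $\epsilon>0$ such that every state $(v,0)$ with $\operatorname{dist}(v,S)\le\epsilon$ is reached at time $T_*$ by one of these trajectories. For such $v$ we have $J_{\sigma(T_*)}v\in S$, and hence $J_{\sigma(T_*)}v=P_Sv$.

Given $z\notin S$, take $q=P_Sz$ and $v=q+\epsilon(z-q)/\|z-q\|$. Then $(v-q)/\sigma(T_*)\in\partial f(q)$, so that $\bar f(z)\ge\epsilon\operatorname{dist}(z,S)/\sigma(T_*)$. □

## 5 Perspectives

The results above concern continuous time, and they give orders of magnitude rather than optimal constants. We have not treated the subcritical range $\alpha_*<3+\delta$, nor the discrete scheme suggested in [11, Sect. 5.2].

The bound (4.2) uses the monotonicity of $\nu$. It says nothing about restart strategies, which exploit sharpness through non-monotone schedules (see Roulet–d'Aspremont [13]).

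## A Appendix: The Lower Bound in Theorem 4.3(b)

We keep the notation of Section 3.2, and write $x=(x_1,x_2)\in\mathbb R^2$, with similar notation for $v,w,\zeta$. The objective will vanish on a long thin triangle. Its two long sides convert the oscillation of $x_1$ into a motion along the axis, which later carries the trajectory through the third side.

**(s1) A thin wedge.** Let $\phi=T_1^{-1/2}$ and

$$h(x)=\max\{|x_1|-\phi x_2,\,0\}.$$

Consider the trajectory for $h$ on $[t_0,\infty)$ with $v(t_0)=(R,0)$ and $w(t_0)=0$. We have $|\zeta_1|\le\sigma$ and $-\phi\sigma\le\zeta_2\le0$, with $\zeta_2=-\phi\sigma$ whenever $h(x)>0$. Moreover,

$$\frac d{dt}(t^{\alpha_*}w_2)=-k\,t^{\alpha_*}\zeta_2\ge0.\tag{A.1}$$

It follows that $v_2$ is nondecreasing, and that

$$0\le w_2\le C\phi t\sigma,\qquad 0\le v_2\le x_2\le v_2+\phi\sigma\le C\phi t^2\sigma .$$

Let $\iota$ be the indicator function of $\{x_2\ge0\}$. Since $x_2\ge0$, the same trajectory solves (2.1) for $h+\iota$, with the same energy. The function $h+\iota$ satisfies (CS), as one sees by moving horizontally to the wedge. So Proposition 3.2 applies.

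For $t\le T_1$ we have $\phi^2t\le1$. Hence

$$|v_1|\le h(x)+\phi x_2+\sigma\le E/\sigma+Ct\sigma,\qquad w_2v_2\le Ct^2\sigma^2 .$$

Combining these with $\|w\|\le C\sqrt E$ and $\sqrt E\le Ct\sigma\eta$, we get

$$|\langle w,v\rangle|\le C\big(t\eta E+t\sigma\sqrt E+t^2\sigma^2\big)\le C(t\eta E+t^2\sigma^2).$$

This is (3.7). So Proposition 3.3 applies to the sublinear function $h$.

**(s2) Acceleration along the axis.** Let $0<\epsilon\le\epsilon_0/2$, and put

$$s=\epsilon T_1,\qquad J=[s,2s],\qquad \bar E=T_1^ns^{-r}.$$

In the next estimates the constants are independent of $\epsilon$, and $o(1)$ refers to $R\to\infty$ with $\epsilon$ fixed. On $J$, (3.4) and (3.8) give $E\asymp\bar E$. On $J$ we also have $t\sigma^2\le C\epsilon^n\bar E$ and $\eta=o(1)$. Thus $V=\langle w,v\rangle$ satisfies

$$|V|\le Cs\bar E\,(\epsilon^n+o(1)),\qquad\text{while}\qquad \sigma^2+\sigma\sqrt E=o(1)\,\bar E .$$

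Integrating (3.10) over $J$ and using $2K-\Phi=2E-3\Phi$, we obtain

$$3\int_Jk\Phi\ge2\int_JkE-Cs\bar E\,(\epsilon^n+o(1)).$$

Fix $\epsilon$ so small that the right side is at least $cs\bar E$ for large $R$. We have $\Phi\le C\bar E$ on $J$, and $\Phi\le\sigma^2=o(1)\bar E$ wherever $h(x)=0$. Hence $h(x)>0$ on a subset of $J$ of measure at least $cT_1$. By (A.1),

$$t^{\alpha_*}w_2(t)\ge c\,\phi\,T_1^{\alpha_*+\delta+1}=c\,T_2^{\alpha_*+\delta}\qquad(t\ge2s).$$

Given any constant $B$, we can therefore choose a constant $\epsilon'>0$ such that, for large $R$,

$$w_2(t_3)\ge B\sigma(t_3),\qquad\text{where } t_3:=\epsilon'T_2\ge2s.$$

**(s3) Closing the wedge.** Put $D=v_2(t_3)+\sigma(t_3)$ and

$$f(x)=h(x)+\iota(x)+2\max\{x_2-D,\,0\}.$$

This function is polyhedral, and $S=\{|x_1|\le\phi x_2,\ 0\le x_2\le D\}$. For $x_2\ge0$, moving first vertically and then horizontally gives

$$\operatorname{dist}(x,S)\le h(x)+(1+\phi)\max\{x_2-D,0\}\le f(x).$$

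So (CS) holds.

On $[t_0,t_3]$, the trajectory of (s1) satisfies $0\le x_2\le D$. It therefore solves (2.1) for $f$ on that interval. Extend it forward and backward as a solution for $f$. By (2.2), its initial size is at most $CR$.

Every subgradient of $f$ has second component at most $2$, so $\zeta_2\le2\sigma$. On $[t_3,t_3+1]$, equations (2.1) then give $w_2\ge(B/2-C)\sigma(t_3)$ for large $R$. Consequently,

$$x_2(t_3+1)\ge v_2(t_3+1)-2\sigma(t_3+1)\ge v_2(t_3)+(cB-C)\,\sigma(t_3),$$

where $c$ and $C$ do not depend on $B$. For $B$ large, the right side exceeds $D$, so $x(t_3+1)\notin S$. We conclude that $\mathcal T_{\rm set}(CR)\ge cT_2=cR^{\chi'}$. □
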